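# One Exponent for All Properly Efficient Points: A Generic Characterization of Supportedness under the Power Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a single $p$-th power transformation makes all properly efficient points of a nonconvex multiobjective problem supported. The objectives are positive. The feasible set is compact and is described by constraints that are affine or satisfy the linear independence constraint qualification. Call a problem strictly reducible if each weakly efficient point is strictly and properly efficient for some subset of the objectives. For $C^2$ data we prove that, if this property holds under all quadratic perturbations of size less than $\rho$, then one exponent, polynomial in $1/\rho$, makes all weakly efficient points supported. For real analytic data and almost every such perturbation, strict reducibility is necessary and sufficient for the existence of a common exponent. In the same setting, the power transformation succeeds whenever any component-wise monotone $C^1$-transformation does. For randomly perturbed polynomial problems we obtain a high-probability bound on the exponent that does not involve the efficient set.

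**Key words:** multiobjective optimization, supportedness, power transformation, proper efficiency, Pareto reducibility, genericity

## 1 Introduction

We consider multiobjective problems

$$(MOP)\qquad \min f(x)\quad\text{s.t.}\quad x\in X$$

with a compact set $X\subset\mathbb R^n$ and $m\ge2$ smooth objectives that are positive on $X$. No convexity is assumed. Minimizing weighted sums of the objectives yields the supported points, and in general it misses other efficient points. The power transformation $\Phi^p(y)=(y_1^p,\dots,y_m^p)$ leaves the efficient set unchanged and can enlarge the set of supported points.

White [17] showed that, for finite $X$, some $p$ makes all efficient points supported. Li [7] obtained this conclusion for certain problems whose nondominated set is the graph of a $C^2$ function, and Goh and Yang [4] bounded $p$ in that setting. Lin et al. [8] prove a related result for the smoothed Chebyshev scalarization, again under an assumption on the nondominated set. However, the nondominated set of a constrained problem may have kinks, gaps and pieces of different dimensions.

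Neussel and Stein [10] dispense with smoothness of the nondominated set. On a polytope, they show that a strictly and properly efficient point satisfying a second order sufficient condition becomes supported for large $p$. Their exponent depends on the point. They close with two questions: is there one exponent for all properly efficient points, and can a bound for it be computed? Their subsequent paper [11] weakens the assumptions for attaining efficient points. It also gives a computable exponent for approximating, within a tolerance, the points with a prescribed trade-off bound.

The first question has a negative answer on an open set of problems (Example 4.3), so the task is to identify the problems for which a common exponent exists. We show that the deciding property is the following.

> Every weakly efficient point is strictly and properly efficient for some nonempty subset of the objectives.

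We call it *strict reducibility*. It strengthens Pareto reducibility [13], which for convex problems goes back to Lowe, Thisse, Ward and Wendell [9]. For affine constraints, or under the linear independence constraint qualification, we prove three results.

- For $C^2$ data, strict reducibility under all perturbations $f_i(x)+\langle a_i,x\rangle+\tau|x|^2$ of size less than $\rho$ yields a common exponent that is polynomial in $1/\rho$ (Theorem 3.9). No second order condition is imposed.
- For analytic data and almost every such perturbation, a common exponent exists if and only if the problem is strictly reducible. If none exists, every other component-wise monotone $C^1$-transformation fails as well (Theorem 4.1).
- For randomly perturbed polynomial data, there is an a priori exponent which, with high probability, works whenever any such transformation does (Corollary 4.2).

These results cannot be obtained by convexifying the upper image set, since they cover problems for which that is impossible (Example 4.4). The main step concerns ties, that is, pairs of minimal points of one Chebyshev scalarization. We show that tied points satisfy a uniform first order growth condition. Where this growth is weak, ties are therefore absent, and a continuation argument supplies the missing second order information.

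Section 2 collects notation and auxiliary facts. Section 3 constructs the common exponent. Section 4 contains the generic characterization, the a priori bound and examples, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Solution Concepts and Supportedness

For vectors, $y\leqq y'$ and $y<y'$ are meant in every component. We write $[m]=\{1,\dots,m\}$, $e=(1,\dots,1)^\top$, $y_+$ for the component-wise positive part, and $|\cdot|$ for the Euclidean norm. The standard simplex in $\mathbb R^m$ is $\mathbb W$. For $w\in\mathbb W$ we put $w(J)=\sum_{i\in J}w_i$. If $\emptyset\ne J\subset\operatorname{supp}w$, then $w^J\in\mathbb W$ denotes the normalized restriction of $w$ to $J$, so that $\|w-w^J\|_1=2w(J^c)$.

For a continuous map $g:X\to\mathbb R^m$, a point $x\in X$ is

- *weakly efficient* if no $z\in X$ satisfies $g(z)<g(x)$;
- *efficient* if $g(z)\leqq g(x)$ implies $g(z)=g(x)$;
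- *strictly efficient* if $g(z)\leqq g(x)$ implies $z=x$;
- *properly efficient* [3] if there is $K>0$ such that, whenever $g_i(z)<g_i(x)$, some $j$ satisfies $g_i(x)-g_i(z)\le K(g_j(z)-g_j(x))$;
- *supported* if it minimizes $\langle w,g\rangle$ over $X$ for some $w\in\mathbb W$.

The subproblem with index set $I$ has the objective $g_I=(g_i)_{i\in I}$. Following [10], a *component-wise monotone $C^1$-transformation*, or $C^1$-CMT, is a map $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ in which $\varphi_i$ has a continuous positive derivative on an open interval containing $g_i(X)$.

**Lemma 2.1.** *Let $\Phi$ be a $C^1$-CMT. The set of supported points of $\Phi\circ g$ is closed. If it contains all properly efficient points of $g$, it contains all efficient points of $g$.*

*Proof.* Closedness follows from the compactness of $\mathbb W$. For the second claim we use the augmented Chebyshev scalarization [14]. Let $x$ be efficient, and let $x_\varepsilon$ minimize
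$$\max_i(g_i(z)-g_i(x))+\varepsilon\sum_i g_i(z)$$
over $z\in X$. For $z\in X$ put $\Delta=g(z)-g(x_\varepsilon)$ and $\mu=\max_j\Delta_j$. Then $\mu+\varepsilon\sum_j\Delta_j\ge0$, so $-\Delta_i\le(m-1+1/\varepsilon)\mu$ for all $i$. Thus $x_\varepsilon$ is properly efficient. A cluster point $\bar z$ for $\varepsilon\searrow0$ is supported and satisfies $g(\bar z)\leqq g(x)$. Hence $g(\bar z)=g(x)$. ∎

### 2.2 The Feasible Set

Throughout, $f:\mathbb R^n\to\mathbb R^m$ is $C^2$, and $X$ is a nonempty compact set described by finitely many $C^2$ inequality and equality constraints $c_j$. We assume that **all constraints are affine, or the linear independence constraint qualification (LICQ) holds at every point of $X$.** In both cases the tangent cone $T(x)$ equals the linearization cone. Its polar $N(x)$ consists of the sums $\sum_j\lambda_j\nabla c_j(x)$ over the active constraints, with $\lambda_j\ge0$ for the inequalities.

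Let $M\ge1$ bound $|f_i|$, $|\nabla f_i|$ and $\|D^2f_i\|$ on $\operatorname{conv}X$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $m$, $M$ and the description of $X$.

**Lemma 2.2.**

*(a) For $x,z\in X$ and $v\in N(x)$ we have $\langle v,z-x\rangle\le C|v||z-x|^2$. Consequently, the graph of $N$ is closed, and $\operatorname{dist}(z-x,T(x))\le C|z-x|^2$.*

*(b) Let $0<\sigma\le c$, let $u\in T(x)$ be a unit vector, and let $v\in N(x)$ satisfy $\langle v,u\rangle\ge-\sigma^2$. Then there are a unit vector $\hat u\in T(x)$ and $v'\in N(x)$ with*
$$v-v'\in N(x),\qquad \langle v',\hat u\rangle=0,\qquad |\hat u-u|+|v-v'|\le C\sigma .$$

*Proof.* Write $v=\sum_j\lambda_j\nabla c_j(x)$. Under LICQ, compactness gives uniformly bounded right inverses for the Jacobians of the active constraints.

(a) In the affine case $\langle v,z-x\rangle\le0$. Under LICQ we have $|\lambda|\le C|v|$, and Taylor expansion of the constraints gives the inequality. It passes to limits, and every vector satisfying it for all $z\in X$ is polar to $T(x)$. So the graph is closed. Finally, $\operatorname{dist}(d,T(x))$ is the maximum of $\langle v,d\rangle$ over $v\in N(x)$ with $|v|\le1$.

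(b) Let $B$ be the set of active inequalities with $\langle\nabla c_j(x),u\rangle<-\sigma$. Then $\sum_{j\in B}\lambda_j\le\sigma$. Put $v'=\sum_{j\notin B}\lambda_j\nabla c_j(x)$, and consider the face of $T(x)$ on which $\langle\nabla c_j(x),\cdot\rangle$ vanishes for all active $j\notin B$. The vector $u$ violates each of these equations by at most $\sigma$, so its distance from the face is at most $C\sigma$. In the affine case this is Hoffman's error bound [5], applied to finitely many systems. Under LICQ it follows from the bounded right inverses. Normalizing the nearest point of the face gives $\hat u$. ∎

### 2.3 Multipliers, Sharpness and Ties

For an $m\times n$ matrix $A$ with rows $a_i$ put $\|A\|=\max_i|a_i|$. The quadratic perturbations considered in this paper are
$$f^\theta(x)=f(x)+Ax+\tau|x|^2e,\qquad \theta=(A,\tau)\in\mathbb R^{mn+1}.$$
Let $\mathcal P(\rho)$ consist of the maps $f^\theta+\text{const}$ with $\|A\|+|\tau|<\rho$.

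Let $g\in\mathcal P(1)$. A *multiplier* at $x\in X$ is a vector $w\in\mathbb W$ with
$$v:=-\sum_iw_i\nabla g_i(x)\in N(x).$$
A point with a multiplier is *stationary*. Given a second point $z\in X$, we use the notation
$$d=z-x,\qquad \Delta=g(z)-g(x),\qquad R_i=\Delta_i-\langle\nabla g_i(x),d\rangle .$$
We have $|R_i|\le C|d|^2$. By Lemma 2.2(a), every multiplier at $x$ satisfies
$$\langle w,\Delta\rangle=\langle w,R\rangle-\langle v,d\rangle\ge-C|d|^2. \tag{2.1}$$

A direction $u\in T(x)$ is *critical* if $\langle\nabla g_i(x),u\rangle\le0$ for all $i$. The *sharpness* of $x$ is
$$s(g,x)=\min\Big\{\max_i\langle\nabla g_i(x),u\rangle : u\in T(x),\ |u|=1\Big\},$$
with $\min\emptyset=+\infty$. We call $x$ *sharp* if $s(g,x)>0$, that is, if zero is its only critical direction. This is the first order condition for strict local efficiency of order one [6].

**Lemma 2.3.** *Let $0<t\le1$. The set of pairs $(\theta,x)$ with $s(f^\theta,x)\ge t$ is closed. If $g\in\mathcal P(1)$ and $s(g,x)\ge t$, then $x$ has a multiplier with $w_i\ge ct$ for all $i$, and*
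$$\max_i\Delta_i\ge t|d|-C|d|^2\qquad\text{for all }z\in X. \tag{2.2}$$

*Proof.* The closed convex set $\operatorname{conv}\{\nabla g_i(x)\}+N(x)$ has the support function $\max_i\langle\nabla g_i(x),\cdot\rangle$ on $T(x)$ and $+\infty$ elsewhere. Thus $s(g,x)\ge t$ holds exactly when this set contains the closed ball of radius $t$ about zero. This condition is closed because the graph of $N$ is closed.

If it holds, the set contains $-ct\sum_i\nabla g_i(x)$. So $w^\circ+cte$ is a multiple of a multiplier for some $w^\circ\in\mathbb W$. To obtain (2.2), project $d$ onto $T(x)$ and use Lemma 2.2(a). ∎

For $r\in\mathbb R^m$ we consider the Chebyshev scalarization
$$(Ch(g,r))\qquad \min_x\ \max_i\,(g_i(x)-r_i)\quad\text{s.t.}\quad x\in X .$$
An index is *active* at $x$ if it attains the maximum. Every minimal point $x$ is weakly efficient. Moreover, no tangent direction at $x$ strictly decreases all active objectives, so by separation $x$ has a multiplier supported on the active indices. Conversely, a weakly efficient point $x$ is minimal for $Ch(g,g(x))$ and hence stationary.

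Two distinct points $x,z$ are *tied* for $g$ if they are minimal points of the same problem $Ch(g,r)$. In this case
$$\Delta_i\le0\quad\text{for every index } i \text{ active at }x. \tag{2.3}$$

### 2.4 Definable Sets

In Section 4, *definable* refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains all sets described by first order formulas in polynomials and in restrictions of analytic functions to compact boxes. We use two consequences of cell decomposition and definable choice [15, 16].

**(D1)** The boundary of a definable set has empty interior. The closure of a definable set with empty interior has Lebesgue measure zero.

**(D2)** If the projection of a definable set $\Gamma\subset\mathbb R^k\times\mathbb R^l$ to $\mathbb R^k$ has interior points, then $\Gamma$ contains the graph of a $C^1$ map defined on an open ball.

## 3 A Common Exponent

### 3.1 Strict Reducibility

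**Definition 3.1.** A map $g:X\to\mathbb R^m$ is *strictly reducible* if for every weakly efficient point $x$ of $g$ there is a nonempty $I\subset[m]$ such that $x$ is strictly and properly efficient for $g_I$.

The following assumption is in force throughout Section 3.

**Assumption 3.2.** For some $\rho\in(0,1]$, every $g\in\mathcal P(\rho)$ is strictly reducible.

It enters the proofs only through the next lemma.

**Lemma 3.3.** *Let $x$ be weakly efficient for $g\in\mathcal P(\rho)$. Then $x$ is strictly efficient for $g$. If $u$ is a critical direction with $\langle\nabla g_i(x),u\rangle<0$ for all $i\notin J$, then $x$ is strictly efficient for $g_J$.*

*Proof.* Take $I$ from Definition 3.1. Strict efficiency for $g_I$ passes to every larger index set, so it suffices to prove $I\subset J$. Choose $x+t_ku_k\in X$ with $t_k\searrow0$ and $u_k\to u$. Along this sequence no objective increases by more than $o(t_k)$. An objective with $i\in I\setminus J$ would decrease at a linear rate, contrary to proper efficiency for $g_I$. ∎

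Given $g$ and a point $x$, we define the *modification at $x$* by
$$g[A,\tau](y)=g(y)+A(y-x)-\tau|y-x|^2e .$$
Its gradients at $x$ are $\nabla g_i(x)+a_i$, and its increments from $x$ to $z$ are
$$\Delta_i+\langle a_i,d\rangle-\tau|d|^2 .$$
We call the modification *admissible* if $\|A\|<c_0\rho$ and $|\tau|<c_0\rho$. Here $c_0\in(0,1)$ is fixed so that an admissible modification changes the parameter $\theta$ by less than $\rho/4$ in the norm defining $\mathcal P$.

### 3.2 Sharp Points and Ties

**Lemma 3.4.** *Let $g\in\mathcal P(\rho/2)$, and let $\mathcal C$ be a connected set of admissible pairs $(A,\tau)$ such that $x$ is sharp for each $g[A,\tau]$. If $x$ is weakly efficient for one of these maps, it is weakly efficient for all of them.*

*Proof.* The pairs for which $x$ is weakly efficient form a closed subset of $\mathcal C$. At such a pair, $x$ is strictly efficient by Lemma 3.3. Together with (2.2) and compactness, this gives $\varepsilon>0$ such that the largest increment is at least $\varepsilon|d|$ for every $z\in X$. A sufficiently small change of $(A,\tau)$ alters all increments by at most $\varepsilon|d|/2$. So the subset is also open. ∎

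The next lemma shows that a tied point remains weakly efficient for as long as it remains stationary.

**Lemma 3.5.** *Let $x$ and $z$ be tied for $g\in\mathcal P(\rho/2)$. Then $x$ is weakly efficient for every admissible modification at $x$ for which it is stationary.*

*Proof.* Let $J$ be the set of indices active at $x$. By (2.3), $x$ is not strictly efficient for $g_J$. It is strictly efficient for $g$, so $J\ne[m]$.

*Step 1: $x$ is sharp for $g$.* Suppose that $u\ne0$ is critical. For small $t>0$, subtract $t\langle u,\cdot-x\rangle$ from each $g_j$ with $j\notin J$, and call the result $h$.

Since $x$ is minimal for the Chebyshev problem, there is a neighborhood of $x$ in which no feasible $y$ satisfies $g_J(y)<g_J(x)$. Outside this neighborhood, $\max_i(g_i(y)-g_i(x))$ has a positive lower bound. Hence $x$ is weakly efficient for $h$ if $t$ is small. By Lemma 3.3 it is then strictly efficient for $h_J=g_J$, a contradiction.

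*Step 2: a dimension count.* Let $E=N(x)^\perp\subset T(x)$, let $k=\dim E$, and let $P$ be the orthogonal projection onto $E$. By sharpness, the vectors $P\nabla g_i(x)$ span $E$. By sharpness and Stiemke's theorem of the alternative, they satisfy a linear relation with strictly positive coefficients. A multiplier supported in $J\ne[m]$ gives a second, independent relation. Therefore $m-k\ge2$.

*Step 3: a connected family of sharp modifications.* Let $Q$ be the set of all $(w,y_1,\dots,y_m)$ with
$$w\in\mathbb W,\quad w>0,\qquad |y_i-w_i\nabla g_i(x)|<c_0\rho\,w_i,\qquad -\sum_iy_i\in\operatorname{ri}N(x).$$
It is convex and open in the affine space given by $\sum_i w_i=1$ and $P\sum_i y_i=0$. To $q\in Q$ we assign the matrix $A(q)$ with rows $y_i/w_i-\nabla g_i(x)$.

Let $Q'\subset Q$ be the subset on which $Py_1,\dots,Py_{m-1}$ span $E$. The map from the affine space to $(Py_1,\dots,Py_{m-1})\in E^{m-1}$ is surjective. The tuples that fail to span $E$ form a finite union of submanifolds of codimension at least $m-k\ge2$, and there are none if $k=0$. Thus $Q'$ is connected and dense in $Q$.

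For $q\in Q'$, the point $x$ is sharp for $g[A(q),\tau]$. Indeed, let $u$ be critical and put $v=-\sum_i y_i$. The numbers $\langle y_i,u\rangle$ and $\langle v,u\rangle$ are nonpositive and sum to zero, so they all vanish. Since $v\in\operatorname{ri}N(x)$, we obtain $u\in E$, and then $u=0$.

*Step 4: conclusion.* Let $\|A\|<c_0\rho$, and suppose that $x$ is stationary for $g[A,0]$, with multiplier $w$ and normal vector $v$. Approximate $w$ by positive vectors $w^\nu\in\mathbb W$ and $v$ by vectors $v^\nu\in\operatorname{ri}N(x)$. Adding the vector
$$b^\nu=-v^\nu-\sum_iw_i^\nu(\nabla g_i(x)+a_i),$$
which tends to zero, to each row of $A$ gives an element of $A(Q)$ for large $\nu$. So $A$ lies in the closure of $A(Q')$.

This holds in particular for $A=0$. Hence $(A(Q')\cup\{0\})\times(-c_0\rho,c_0\rho)$ is connected, and Lemma 3.4 applies to it. Weak efficiency passes to limits, which proves the claim. ∎

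### 3.3 Tied Points Are Uniformly Sharp

The following lemma turns a bound on a weighted sum of increments into bounds on individual increments, while preserving stationarity.

**Lemma 3.6.** *Let $g\in\mathcal P(1)$, let $w$ be a multiplier at $x$, and let $z\in X\setminus\{x\}$. Suppose that $0<\eta\le c$ and*
$$|d|\le\eta^2,\qquad \langle w,\Delta_+\rangle\le\eta^2|d|,\qquad \langle w,\Delta\rangle\le\eta|d|^2 .$$
*Let $\ell\in\mathbb R^n$ satisfy $\langle\ell,d\rangle=|d|$. Then there are a nonempty $J\subset\operatorname{supp}w$ and vectors $a_i$, $i\in J$, with $|a_i|\le C\eta|\ell|$ and*
$$\sum_{i\in J}w^J_i(\nabla g_i(x)+a_i)=\sum_iw_i\nabla g_i(x),\qquad \Delta_i+\langle a_i,d\rangle\le C\eta|d|^2\quad(i\in J).$$
*Each $a_i$ lies in the span of $\ell$ and the gradients $\nabla g_j(x)$ with $j\in\operatorname{supp}w$.*

*Proof.* By (2.1),
$$\sum_iw_i|\Delta_i|=2\langle w,\Delta_+\rangle-\langle w,\Delta\rangle\le C\eta^2|d|.$$
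Thus $J=\{i\in\operatorname{supp}w:|\Delta_i|\le\eta|d|\}$ satisfies $w(J^c)\le C\eta<1$. Put
$$b=\sum_i(w_i-w_i^J)\nabla g_i(x),\qquad a_i=b+\frac{\langle w^J,\Delta\rangle-\Delta_i}{|d|}\,\ell .$$
The gradient identity is immediate, and the norm bound follows from $|\ell|\ge1$. For $i\in J$,
$$\Delta_i+\langle a_i,d\rangle=\langle w^J,\Delta\rangle+\langle b,d\rangle=\langle w,\Delta\rangle+\langle w^J-w,R\rangle\le C\eta|d|^2 .\qquad ∎$$

**Proposition 3.7.** *There is $s_0=c\rho^{10}\le1$ such that $s(g,x)\ge s_0$ whenever $x$ and $z$ are tied for some $g\in\mathcal P(\rho/2)$.*

*Proof.* Put
$$\eta=\gamma\rho^2,\qquad \sigma=\gamma\rho\eta^2,\qquad s_0=\sigma^2 .$$
The constants $c,C$ below do not depend on $\gamma$. We take $\gamma>0$ sufficiently small in terms of these constants and $c_0$.

Suppose that $s(g,x)<\sigma^2$. Then some unit vector $u\in T(x)$ satisfies $\langle\nabla g_i(x),u\rangle\le\sigma^2$ for all $i$. Let $w$ be a multiplier supported on the indices active at $x$, with normal vector $v$. By (2.3), we have $\Delta_i\le0$ on $\operatorname{supp}w$.

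*Step 1: creating a critical direction.* We have
$$0\le-\langle v,u\rangle=\sum_iw_i\langle\nabla g_i(x),u\rangle\le\sigma^2 .$$
The positive terms of this sum add up to at most $\sigma^2$, and hence so do the absolute values of its negative terms. Therefore
$$J_0=\{i\in\operatorname{supp}w:\langle\nabla g_i(x),u\rangle\ge-\sigma\}$$
satisfies $w(J_0^c)\le\sigma$.

Take $\hat u$ and $v'$ from Lemma 2.2(b). Then $\langle\nabla g_i(x),\hat u\rangle\le C\sigma$ for all $i$, and $|\langle\nabla g_i(x),\hat u\rangle|\le C\sigma$ for $i\in J_0$. Put $w'=w^{J_0}$ and $b=-v'-\sum_iw'_i\nabla g_i(x)$, so that $|b|\le C\sigma$. Define
$$a_i=b-\langle\nabla g_i(x)+b,\hat u\rangle\hat u\quad(i\in J_0),\qquad a_i=-C'\sigma\hat u\quad(i\notin J_0),$$
with a sufficiently large constant $C'$, and let $h=g[A,0]$. Then $\|A\|\le C\sigma$ and
$$\langle\nabla h_i(x),\hat u\rangle=0\quad(i\in J_0),\qquad \langle\nabla h_i(x),\hat u\rangle<0\quad(i\notin J_0). \tag{3.1}$$

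Since $\langle v',\hat u\rangle=0$, we have $\sum_iw'_i\nabla h_i(x)=-v'$. So $w'$ is a multiplier for $h$. The increments $\Delta'=h(z)-h(x)$ satisfy
$$\Delta'_i\le C\sigma|d|\quad(i\in J_0),\qquad \langle w',\Delta'\rangle\le C\sigma|d|^2. \tag{3.2}$$
For the second estimate, note that $g$ and $h$ have the same remainders $R$, so that
$$\langle w',\Delta'\rangle=\langle w,\Delta\rangle+\langle w'-w,R\rangle+\langle v-v',d\rangle ,$$
and apply Lemma 2.2(a) to $v-v'\in N(x)$.

*Step 2: the points are close.* Suppose that $|d|>\eta^2$. Then (3.2) gives $\Delta_i'\le\tau|d|^2$ on $J_0$, with $\tau=C\gamma\rho$. The map $\tilde h=g[A,\tau]$ is an admissible modification for which $x$ is stationary. By Lemma 3.5, (3.1) and Lemma 3.3, the point $x$ is strictly efficient for $\tilde h_{J_0}$. This contradicts $\tilde h_{J_0}(z)\leqq\tilde h_{J_0}(x)$. Hence $|d|\le\eta^2$.

*Step 3: $d$ is not nearly parallel to $\hat u$.* Put $\hat d=d/|d|$. We claim that
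$$\max_i\Delta_i>\tfrac12c_0\rho|d|,\qquad \max_i(-\Delta_i)>\tfrac12c_0\rho|d|. \tag{3.3}$$
Suppose that the first inequality fails. Apply Lemma 3.6 to $g$, $w$ and $\ell=\hat d$, and use the row $-\frac12c_0\rho\hat d$ for the indices outside the resulting set. With $\tau=C\eta$ we obtain an admissible modification for which $x$ is stationary and all increments from $x$ to $z$ are nonpositive. This contradicts Lemmas 3.5 and 3.3. The argument used only the tie and $|d|\le\eta^2$, so exchanging $x$ and $z$ proves the second inequality.

We have $|R_i|\le C\eta^2|d|$ and $\langle\nabla g_i(x),\hat u\rangle\le C\sigma$ for all $i$. By (3.3), for each sign there is thus an index $i$ with
$$\langle\nabla g_i(x),\pm\hat d-\hat u\rangle\ge\tfrac12c_0\rho-C\eta^2-C\sigma\ge\tfrac14c_0\rho .$$
It follows that $|\hat d\pm\hat u|\ge c\rho$. The component $d'$ of $\hat d$ orthogonal to $\hat u$ therefore has length at least $c\rho$. The vector $\ell=d'/|d'|^2$ satisfies
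$$\langle\ell,\hat u\rangle=0,\qquad\langle\ell,d\rangle=|d|,\qquad|\ell|\le C/\rho .$$

*Step 4: the contradiction.* By (3.2) and $C\sigma\le\eta^2$, Lemma 3.6 applies to $h$, $w'$ and $\ell$. It gives $J\subset J_0$ and rows $a'_i$, $i\in J$, of norm at most $C\eta/\rho=C\gamma\rho$. By (3.1) these rows are orthogonal to $\hat u$. Put $a_i'=-\sigma\hat u$ for $i\notin J$, and let $\tilde h=g[A+A',C\eta]$.

This modification is admissible, $x$ is stationary for it, and $\tilde h_J(z)\leqq\tilde h_J(x)$. The direction $\hat u$ is critical and strictly decreases all objectives outside $J$. This again contradicts Lemmas 3.5 and 3.3. ∎

### 3.4 Points of Small Sharpness

By Proposition 3.7, a minimal point of sharpness less than $s_0$ is the only minimal point of its Chebyshev problem. We use this to discard objectives. The dual argument in the next proof is a local form of the classical principle that unique minimizers under linear tilts force convexity; compare Asplund [1] and the theory of tilt stability [12].

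**Lemma 3.8.** *Let $x$ be weakly efficient for $f$, with $s(f,x)<s_0/2$. Let $g=f[A,\tau]$ be an admissible modification at $x$ with $\|A\|<s_0/2$. If $w'$ is a multiplier for $g$ at $x$ with support $J$, then $x$ is strictly efficient for $g_J$.*

*Proof.* Let $w$ be a multiplier for $f$ at $x$, let $b=\sum_iw'_ia_i$, and fix $L>0$. We construct a continuous path $(g^t,r^t)$ in two stages.

First, we move all rows of the modifying matrix linearly from $0$ to $b$, with reference point $f(x)$. Since $N(x)$ is convex, the corresponding convex combinations of $w$ and $w'$ are multipliers.

Second, we move the rows linearly from $b$ to $a_i$, move the quadratic coefficient from $0$ to $\tau$, and raise the components of the reference point outside $J$ by $L$. In this stage $w'$ is a multiplier and all indices in $J$ are active.

Along the whole path, $g^t\in\mathcal P(\rho/4)$, $s(g^t,x)<s_0$, and $x$ has a multiplier supported on active indices. By (2.1), the function $H_t(y)=\max_i(g_i^t(y)-r_i^t)$ satisfies
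$$H_t(y)\ge H_t(x)-C|y-x|^2\qquad(y\in X). \tag{3.4}$$

The set of $t$ for which $x$ minimizes $H_t$ is closed and contains the initial value. We show that it is open. Let $t_0$ belong to it. By Proposition 3.7, $x$ is the only minimizer of $H_{t_0}$. For $(t,a)$ near $(t_0,0)$, all minimizers of $H_t+\langle a,\cdot\rangle$ are therefore near $x$. This is the Chebyshev objective for $g^t+\langle a,\cdot\rangle e$, and by Lemma 2.3 its minimizers have sharpness less than $s_0$. By Proposition 3.7 there is only one.

Fix $\lambda$ larger than the constant in (3.4), and let $\bar a$ maximize
$$D_t(a)=\min_{y\in X}\big(H_t(y)+\langle a,y-x\rangle\big)-\frac{|a|^2}{2\lambda}$$
over $\mathbb R^n$. If $x^t$ minimizes $H_t$, then $D_t(\bar a)\ge D_t(0)$ gives $|\bar a|\le2\lambda|x^t-x|$. This bound tends to zero as $t\to t_0$. For $t$ near $t_0$, the inner problem at $\bar a$ thus has a unique minimizer $\bar y$. By Danskin's theorem, $D_t$ is differentiable at $\bar a$, and $\bar a=\lambda(\bar y-x)$. Consequently,
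$$H_t(\bar y)+\lambda|\bar y-x|^2\le H_t(x)\le H_t(\bar y)+C|\bar y-x|^2 .$$
Hence $\bar y=x$ and $\bar a=0$, so $x$ minimizes $H_t$.

At the end of the path, $x$ is therefore a minimizer, and it is unique by Proposition 3.7. For $L$ large, the terms with $i\notin J$ are negative on all of $X$. Hence $\max_{i\in J}(g_i(z)-g_i(x))>0$ for all $z\in X\setminus\{x\}$. ∎

### 3.5 Supportedness of All Weakly Efficient Points

We now combine the two regimes.

**Theorem 3.9.** *Let $X$ and $f$ be as in Section 2.2, let $f$ be positive on $X$, and let Assumption 3.2 hold. There is a constant $C$, depending only on $m$, $M$ and the description of $X$, such that for every*
$$p\ge C\rho^{-63}$$
*all weakly efficient points of $f$ are supported for $\Phi^p\circ f$.*

*Proof.* Let $x$ be weakly efficient. We first find a multiplier $w$ at $x$ such that, for all $z\in X$ and $\Delta=f(z)-f(x)$,
$$\langle w,\Delta\rangle<0\quad\Longrightarrow\quad\sum_iw_i(\Delta_i)_+^2\ge c\rho^{63}|d|^2. \tag{3.5}$$

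*Case 1: $s(f,x)\ge s_0/2$.* By Lemma 2.3 there is a multiplier with $w_i\ge cs_0$ for all $i$, and
$$\max_i\Delta_i\ge\tfrac12s_0|d|-C|d|^2 .$$
By Lemma 3.4, $x$ is weakly efficient for $f[0,c_0\rho/2]$. So we also have $\max_i\Delta_i\ge\frac12c_0\rho|d|^2$. Eliminating $|d|^2$ gives $\max_i\Delta_i\ge c\rho s_0|d|$. The sum in (3.5) is thus at least $c\rho^2s_0^3|d|^2=c\rho^{32}|d|^2$.

*Case 2: $s(f,x)<s_0/2$.* Take any multiplier $w$. Put $\eta=\gamma s_0$ and $\xi=\gamma\rho\eta^2$, with a new sufficiently small constant $\gamma$, and let $\langle w,\Delta\rangle<0$.

Suppose first that $|d|\le\eta^2$. If $\langle w,\Delta_+\rangle\le\eta^2|d|$, apply Lemma 3.6 with $\ell=d/|d|$, and put $a_i=0$ for $i\notin J$. The modification $g=f[A,C\eta]$ has the multiplier $w^J$ and satisfies $g_J(z)\leqq g_J(x)$, contrary to Lemma 3.8. Hence $\langle w,\Delta_+\rangle>\eta^2|d|$. By Jensen's inequality, the sum in (3.5) is at least $\eta^4|d|^2=c\rho^{40}|d|^2$.

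Suppose now that $|d|>\eta^2$, and let $J=\{i\in\operatorname{supp}w:\Delta_i\le\xi|d|\}$. If $w(J^c)\le\xi$, let every row of $A$ equal $b=\sum_i(w_i-w_i^J)\nabla f_i(x)$. Then $|b|\le C\xi$, the vector $w^J$ is a multiplier for $f[A,C\gamma\rho]$, and
$$\Delta_i+\langle b,d\rangle\le C\xi|d|\le C\gamma\rho|d|^2\qquad(i\in J).$$
This also contradicts Lemma 3.8. Hence $w(J^c)>\xi$, and the sum in (3.5) is at least $\xi^3|d|^2=c\rho^{63}|d|^2$.

This proves (3.5). Together with (2.1) it gives, for $K=C\rho^{-63}$,
$$\sum_iw_i\big(\Delta_i+K(\Delta_i)_+^2\big)\ge0\qquad\text{for all }z\in X. \tag{3.6}$$

For $p\ge2$, $y>0$ and $y+t>0$, convexity and Taylor's formula give
$$\frac{(y+t)^p-y^p}{p\,y^{p-1}}\ge t+\frac{p-1}{2y}\,t_+^2 .$$
Let $p\ge2+2KM$, and apply this inequality with $y=f_i(x)$ and $t=\Delta_i$. By (3.6), $x$ minimizes $\sum_i\omega_if_i^p$ over $X$, where $\omega_i=w_if_i(x)^{1-p}$. ∎

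## 4 Generic Problems

### 4.1 The Characterization

**Theorem 4.1.** *Let $X$ and $f$ be as in Section 2.2, with real analytic objectives and constraints. There is a closed set $Z\subset\mathbb R^{mn+1}$ of measure zero such that, whenever $\theta\notin Z$ and $g=f^\theta$ is positive on $X$, the following statements are equivalent.*

*(a) The map $g$ is strictly reducible.*

*(b) For all sufficiently large $p$, all weakly efficient points of $g$ are supported for $\Phi^p\circ g$.*

*(c) For some $p\ge1$, all properly efficient points of $g$ are supported for $\Phi^p\circ g$.*

*(d) For some $C^1$-CMT $\Phi$, all properly efficient points of $g$ are supported for $\Phi\circ g$.*

*(e) Each weakly efficient point of $g$ is supported for $\Phi\circ g$, for some $C^1$-CMT $\Phi$ that may depend on the point.*

*Proof.* We construct three definable sets with empty interior and let $Z$ be the closure of their union. It has measure zero by (D1).

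The first set is the boundary $Z_1$ of
$$\Theta=\{\theta:f^\theta\text{ is strictly reducible}\}.$$
The set $\Theta$ is definable, since Definition 3.1 is a first order condition.

The second set $Z_2$ consists of those $\theta$ for which some weakly efficient point has positive distance from the efficient set. Suppose that it has interior points. By (D2), on some open ball there are continuous maps $x(\theta)$ and $\delta(\theta)>0$ such that $x(\theta)$ is weakly efficient and has distance at least $\delta(\theta)$ from the efficient set of $f^\theta$. Fix $\theta_0$ in this ball and put $x_0=x(\theta_0)$. For $t>0$, the point $x_0$ is strictly efficient for $f^{\theta_0}+t|\cdot-x_0|^2e$. Up to a constant, this map is $f^{\theta_t}$ with $\theta_t\to\theta_0$ as $t\searrow0$. Thus $|x(\theta_t)-x_0|\ge\delta(\theta_t)$, which contradicts continuity.

The third set $Z_3$ consists of those $\theta$ for which two distinct points $x,z\in X$ have a common multiplier $w$ with
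$$f_i^\theta(x)=f_i^\theta(z)\qquad(i\in\operatorname{supp}w). \tag{4.1}$$
Suppose that it has interior points. By (D2) we can choose $x,z,w$ as $C^1$ functions of $\theta$ on a ball. After passing to a smaller ball, $\operatorname{supp}w$ is constant. We differentiate the identity
$$\sum_iw_i(\theta)\big(f_i^\theta(x(\theta))-f_i^\theta(z(\theta))\big)=0$$
in the direction that adds one vector $a$ to every row of $A$. The terms containing $\dot w$ vanish by (4.1). The term containing $\dot x$ vanishes because $\pm\dot x\in T(x)$ and $w$ is a multiplier at $x$. The same holds for $\dot z$. What remains is $\langle a,x-z\rangle=0$. Since $a$ is arbitrary, we obtain $x=z$, a contradiction.

Now let $\theta\notin Z$.

(a)⇒(b): Since $\theta\in\Theta\setminus Z_1$, it is an interior point of $\Theta$. So Theorem 3.9 applies with $g$ in place of $f$.

(b)⇒(c)⇒(d) is immediate.

(d)⇒(e): By Lemma 2.1, every point in the closure of the efficient set is supported for $\Phi\circ g$. Since $\theta\notin Z_2$, this closure contains all weakly efficient points.

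(e)⇒(a): Let a weakly efficient point $x$ minimize $\sum_i\omega_i\varphi_i(g_i)$ with $\omega\in\mathbb W$, and put $I=\operatorname{supp}\omega$. Choose $0<\kappa\le\kappa'$ with $\kappa\le\varphi_i'\le\kappa'$ on $\operatorname{conv}g_i(X)$ for all $i$. If $i\in I$ and $\Delta_i<0$, minimality gives
$$\omega_i\kappa(-\Delta_i)\le\kappa'\max_{j\in I}(\Delta_j)_+ .$$
So $x$ is properly efficient for $g_I$.

Suppose that $g_I(z)\leqq g_I(x)$. Then $z$ minimizes the same weighted sum, and $g_I(z)=g_I(x)$. By the first order condition, the normalization of $(\omega_i\varphi_i'(g_i(x)))_{i\in[m]}$ is a multiplier at both points. Since $\theta\notin Z_3$, we have $z=x$. So $x$ is strictly efficient for $g_I$. ∎

The proof applies without change if $\theta$ ranges over the coefficients of all polynomial maps of degree at most $D$, where $D\ge2$. On a fixed polytope, statements (a)–(e) are therefore equivalent for almost every positive polynomial objective of degree at most $D$.

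For $m=2$, condition (a) says that each weakly efficient point is either the unique minimizer of one objective, or strictly and properly efficient.

### 4.2 An A Priori Exponent

**Corollary 4.2.** *In Theorem 4.1, let the objectives and constraints be polynomials of degree at most $D$. Let $\alpha,\delta\in(0,1]$, and let $\theta$ be uniformly distributed in the Euclidean ball of radius $\delta$ about zero. Assume that $f^\theta$ is positive on $X$ for all $\theta$ in this ball. There is a constant $C_1$, depending only on $m$, $M$, $D$ and the description of $X$, such that with probability at least $1-\alpha$ one of the following holds.*

*(i) No $C^1$-CMT makes all properly efficient points of $f^\theta$ supported.*

*(ii) For every $p\ge C_1(\alpha\delta)^{-63}$, all weakly efficient points of $f^\theta$ are supported for $\Phi^p\circ f^\theta$.*

*Proof.* By quantifier elimination [2], the set $\Theta$ is described by sign conditions on polynomials whose number and degrees are bounded in terms of $n$, $m$, $D$ and the number of constraints. The product of the nonzero ones vanishes on $\partial\Theta$.

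By Wongkew's theorem [18], the points of a ball of radius $\delta$ within distance $t\le\delta$ of the zero set of a nonzero polynomial make up a fraction at most $C_2t/\delta$ of its volume. Here $C_2\ge1$ depends only on the degree and the dimension.

Take $t=\alpha\delta/C_2$. With probability at least $1-\alpha$, we have $\theta\notin Z$ and $\operatorname{dist}(\theta,\partial\Theta)\ge t$. If (i) fails for such a $\theta$, then $\theta\in\Theta$ by Theorem 4.1. Thus $f^\theta$ satisfies Assumption 3.2 with $\rho=t/\sqrt m$. The $C^2$ bounds for $f^\theta$ are uniform over the ball, and Theorem 3.9 gives (ii). ∎

### 4.3 Examples

The first example shows that a common exponent can fail to exist on an open set of problems.

**Example 4.3.** Let $X=[0,3]$ and $f(x)=(1+x,\ 5+2x-x^2)$. All points of $(2,3]$ are strictly and properly efficient, and each has its own exponent by [10, Theorem 4.8]. The point $2$ is weakly efficient, but it is dominated by $0$. So $f$ is not strictly reducible.

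If a $C^1$-CMT made all points of $(2,3]$ supported, it would also make $2$ supported. Comparison with $0$ forces the first weight to vanish, and then the point $3$ has a smaller weighted sum. The argument persists for all small $\theta$, with $2$ replaced by the positive solution of $f_2^\theta(x)=f_2^\theta(0)$.

The second example separates our results from convexification.

**Example 4.4.** Let $X=[-1,1]$ and $f(x)=(2+x,\ 2-x,\ 2-x^2)$. For small $\theta$, every point is strictly and properly efficient for the first two objectives, so Theorem 3.9 applies.

Nevertheless, the upper image set $\{y: y\geqq\Phi(f(z))\text{ for some }z\in X\}$ is nonconvex for every $C^1$-CMT $\Phi$. Otherwise some $z$ would satisfy
$$\Phi(f(z))\leqq\tfrac12\big(\Phi(f(1))+\Phi(f(-1))\big).$$
The third component forces $z=\pm1$, and the first two components exclude both values.

The last example shows that stability cannot be dropped from Theorem 3.9, nor the exceptional set from Theorem 4.1.

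**Example 4.5.** Let $X=[-1,1]$ and $f(x)=(3+x^3,\ 3-x^3-x^4/2)$. With $t=x^3$, the image set is the curve $(3+t,\ 3-t-|t|^{4/3}/2)$. Its slope lies in $[-5/3,-1/3]$, so all points are strictly and properly efficient.

To support $t=0$ after a power transformation, the two weights must be equal. The increment of the sum of the transformed objectives is then
$$-\tfrac12p\,3^{p-1}|t|^{4/3}+O(t^2),$$
which is negative for small $t\ne0$. So no exponent works.

## 5 Conclusion

For analytic problems on compact feasible sets with affine constraints or LICQ, and outside a null set of quadratic perturbations, we have answered the first question of [10]. One exponent makes all properly efficient points supported exactly when the problem is strictly reducible. In this setting the power transformation is as capable as any $C^1$-CMT. Moreover, separate transformations for the individual weakly efficient points can always be replaced by a single power.

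Concerning the second question, Theorem 3.9 and Corollary 4.2 give polynomial bounds whose degree is independent of the numbers of variables and objectives. They are not meant for numerical use, and we have not tried to optimize the degree $63$. In Theorem 3.9 it cannot be reduced below $2$. On $[-1,1]$ and for $\rho\le1/8$, the objectives $2\pm4\rho x+\rho^2\cos(x/\rho)$ satisfy Assumption 3.2 with bounded $M$, while the second order necessary condition at $x=0$ requires $p\ge1/(8\rho^2)$.

The optimal degree remains open. So does the question of whether the equivalences of Theorem 4.1 hold on a residual set of $C^2$ objectives. Theorem 3.9 needs no analyticity, but our treatment of the exceptional parameters does.
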